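# A Short Regret Analysis for the Sequential Ski Rental Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sequential ski rental problem, a learner makes repeated rent-or-buy decisions with the help of two groups of experts, one forecasting the price and the other the season length. Shah and Rajkumar proved a high-probability regret bound for this problem through a concentration analysis of the Hedge weights. We give a shorter proof of the same bound, with the same constants. A deterministic inequality removes the normalization from the weights. What remains is a sum of products of independent random variables, and one application of Markov's inequality finishes the argument. The proof does not need the price forecasts to be unbiased or independent across experts.

## 1 Introduction

A skier who does not know how long the season will last can pay 1 unit each day to rent skis, or pay $b$ units once to own them. The usual strategies for this problem take $b$ as an input. Shah and Rajkumar [14] studied a repeated version in which the skier must commit to a strategy before seeing $b$. Their algorithm estimates the price by an exponentially weighted average of forecasts and passes the estimate to a second group of experts, who recommend strategies. Their main theorem bounds the regret against the best expert of the second group, had that expert been told the true prices.

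The main work in that theorem is to show that all price estimates are accurate after an initial period. The proof in [14] starts from an exact formula for the variance of the estimate. It compares each forecaster with the best one by Hoeffding's inequality and splits the second moment of each weight according to the outcome. It then treats the two resulting exponential terms separately and concludes with the inequalities of Chebyshev and Fréchet.

We observe that no comparison between forecasters is needed. Under the hypothesis of the theorem, the best forecaster has expected squared error below 1 *in total over the whole horizon*. We can therefore charge the normalization of the weights to her total error and handle every other forecaster separately. Our contributions are the following.

- We bound the error of the price estimate, for every sequence of forecasts, in terms of the unnormalized weights (Theorem 5).
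- We deduce the main theorem of [14] by taking one expectation and applying Markov's inequality (Theorem 3).
- The same proof covers biased and correlated forecasters, and shows that the initial period need not grow with the horizon.

## 2 Related Work

The closest work is [14]. The model, the algorithm, the regret bound and the split of the regret into two terms come from there, as do the facts in Theorems 1 and 2, which we reprove. We know of no other proof of their bound. Ski rental has an optimal randomized strategy due to [9], and was studied with predictions of the season length in [12] and [7]. Recent papers such as [5] consider distributional predictions.

Hedge goes back to [10] and [6], and its version with a decreasing learning rate to [1]. Mourtada and Gaïffas [11] analyze Decreasing Hedge on stochastic losses, and the concentration argument in [14] is modeled on theirs. Extensions cover corrupted losses [8] and dependent losses [2]. These results bound cumulative regret, whereas we need accuracy in every late round. An almost perfect expert is studied in a mistake-bound model in [4].

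Our proof uses several familiar ideas. Bounding the normalization through one good hypothesis, and the remaining weights in expectation, is the pattern of posterior consistency proofs [13]. The decay of an unnormalized weight is a soft version of the Occam's razor calculation of [3], and bounding $e^{-\eta g}$ by a linear function of $g$ is standard [6, 10]. The reduction to the smallest gap, which is inequality (4) below, has a counterpart in [14]. What we add is the inequality of Theorem 5 and its use in place of the concentration argument.

## 3 Preliminaries

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $\|v\|$ is the distance from $v$ to a nearest integer $\operatorname{nint}(v)$.

**Ski-Rental Problem:** Suppose the skis cost $b$ and the season lasts $x\ge1$ days. A skier who plans to buy on day $d$ pays $ALG=b+d-1$ if $d\le x$, and $ALG=x$ otherwise. The offline optimum is $OPT=\min\{b,x\}$, and her *loss* is $(ALG-OPT)/OPT$.

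**Hedge Algorithm:** In round $t$, Hedge with rate $\eta_t$ gives each expert a probability proportional to $e^{-\eta_t G}$, where $G$ is that expert's total loss before round $t$. The rate is fixed in Constant Hedge and proportional to $1/\sqrt t$ in Decreasing Hedge.

## 4 Problem Setting

### 4.1 Sequential Ski Rental Setup

There are $T$ rounds, $m\ge2$ buy experts and $n$ ski experts. Round $t$ has an integer buy cost $b^t$, fixed in advance, and a season length $x^t$. The learner sees both only after acting.

### 4.2 Buy Expert Predictions

Buy expert $i$ predicts $a_i^t\in[b^t-1,b^t+1]$. Her loss and cumulative loss are

$$g_i^t=(a_i^t-b^t)^2\in[0,1],\qquad G_i^t=\sum_{u=1}^{t}g_i^u .$$

The loss vectors are i.i.d. over rounds, with means $\gamma_i=\mathbf E[g_i^t]$. We denote the best buy expert by $*$ and put $\gamma_{min}=\gamma_*$. The gap $\Delta=\min_{i\ne *}(\gamma_i-\gamma_{min})$ is assumed positive, so $\Delta\le\gamma_i\le1$ for $i\neq *$.

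In [14] the predictions are also unbiased and independent across experts, which makes $\gamma_i$ a variance. We do not need these two assumptions.

The estimate $b_s^t$ of the buy cost is formed by Decreasing Hedge, as in [14, Section 4.2]:

$$w_i^t=e^{-\eta_tG_i^{t-1}},\qquad \alpha_i^t=\frac{w_i^t}{\sum_k w_k^t},\qquad b_s^t=\sum_i\alpha_i^ta_i^t .$$

The constant in the rate is left implicit in [14]. We use $\eta_t=2\sqrt{(\log m)/t}$, the standard choice from [11], which yields the weight estimate displayed in the proof of [14, Theorem 6]. Appendix B covers the other rates that yield that estimate.

### 4.3 Ski Expert Predictions

Ski expert $j$ makes an arbitrary prediction $y_j^t$ of $x^t$. Given a price $b'$, she draws a buy day by the rule in Section 5.1. We write $l_j^t(b')$ for the loss of that day on the true instance $(b^t,x^t)$.

This may be read as the expected loss over her draw, or as the realized loss with the same random seed for all $b'$. In both readings, two prices that give the same distribution of buy days give the same loss.

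### 4.4 Regret

The learner follows ski expert $j$ with probability $\beta_j^t$. The benchmark is the best ski expert supplied with the true costs:

$$R_T=\sum_{t=1}^T\sum_{j=1}^n\beta_j^t\,l_j^t(b_s^t)-\min_{j}\sum_{t=1}^Tl_j^t(b^t).$$

## 5 Algorithm

Both algorithms in this section are those of [14].

### 5.1 CostRobust Randomized Algorithm

Fix $\lambda$ with $1/(\min_tb^t-1)<\lambda<1$. Given a price $b'$ and a prediction $y$, the buy day $d$ is drawn as follows.

- If $y\ge\operatorname{nint}(b')$, set $k=\lfloor\lambda b'\rfloor$ and draw $d\in[k]$ with probability proportional to $(1-\lambda/k)^{k-d}$.
- Otherwise, set $k=\lceil b'/\lambda\rceil$ and draw $d\in[k]$ with probability proportional to $(1-1/(\lambda k))^{k-d}$.

The minimum robustness across rounds is

$$\epsilon=\min_{t\in[T]}\ \min\left\{\frac{\|\lambda b^t\|}{\lambda},\ \lambda\left\|\frac{b^t}{\lambda}\right\|\right\}\le\frac12 .$$

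We assume $\epsilon>0$, as is needed for the regret bound to be finite.

**Theorem 1.** *If $|b'-b^t|<\epsilon$, then $l_j^t(b')=l_j^t(b^t)$ for every $j$.*

*Proof.* The distribution of $d$ depends on $b'$ only through $\operatorname{nint}(b')$, $\lfloor\lambda b'\rfloor$ and $\lceil b'/\lambda\rceil$. By the definition of $\epsilon$, each of these is constant on $(b^t-\epsilon,b^t+\epsilon)$. ∎

### 5.2 Sequential Ski Rental Algorithm

In round $t$ the learner computes $b_s^t$ and gives it to the ski experts. She chooses among them by Constant Hedge:

$$\beta_j^t\propto\exp\Big(-\rho\sum_{u<t}l_j^u(b_s^u)\Big),\qquad \rho=\sqrt{(\log n)/T}.$$

**Theorem 2.** *If $|b'-b^t|\le1$, then $0\le l_j^t(b')\le b^t$.*

The proof is in Appendix A. From now on, $B$ is any upper bound on the losses of the ski experts. For example, one may take $B=\max_tb^t$.

## 6 Regret Analysis

We now prove the main result, Theorem 4 of [14].

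**Theorem 3.** *Let $\delta\in(0,1)$ and $c>1$, and suppose $\gamma_{min}\le\dfrac{\delta\epsilon^2}{Tc}$. Put*

$$L=\log\left(\frac{2m}{c-1}\Big(1+\frac{Tc\Delta}{\delta\epsilon^2}\Big)\right),\qquad 
t^*=1+\max\left\{\frac{8L}{\Delta^2},\ \frac{L^2}{2\Delta^2\log m},\ \Big\lceil\frac4{\Delta^2}\Big\rceil\right\}.$$

*If $T>t^*$, then with probability at least $1-\delta$,*

$$R_T\le(1+B^2)\sqrt{T\log n}+Bt^*.$$

Let $j^*$ attain the minimum in the definition of $R_T$. As in [14], write $R_T=R_T^x+R_T^b$, where

$$R_T^x=\sum_{t=1}^T\Big(\sum_j\beta_j^tl_j^t(b_s^t)-l_{j^*}^t(b_s^t)\Big),\qquad R_T^b=\sum_{t=1}^T\big(l_{j^*}^t(b_s^t)-l_{j^*}^t(b^t)\big).$$

The first term obeys the usual Hedge bound, whose standard proof we include.

**Theorem 4.** *For every outcome, $R_T^x\le(1+B^2)\sqrt{T\log n}$.*

*Proof.* The case $n=1$ is trivial. Otherwise abbreviate $l_j^t=l_j^t(b_s^t)$ and let $\Phi_t=\sum_j\exp(-\rho\sum_{u<t}l_j^u)$. Since $e^{-v}\le1-v+v^2$ for $v\ge0$,

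$$\frac{\Phi_{t+1}}{\Phi_t}=\sum_j\beta_j^te^{-\rho l_j^t}\le\exp\Big(-\rho\sum_j\beta_j^tl_j^t+\rho^2B^2\Big).$$

Multiply over $t$, and use $\Phi_1=n$ and $\Phi_{T+1}\ge\exp(-\rho\sum_tl_{j^*}^t)$. This gives $R_T^x\le(\log n)/\rho+\rho B^2T$, which is the claim. ∎

By Theorem 1, a round contributes to $R_T^b$ only if the estimate is off by at least $\epsilon$. The next inequality bounds the error of the estimate using only the unnormalized weights.

**Theorem 5.** *For every sequence of predictions and every round with $\eta_t\le1$,*

$$(b_s^t-b^t)^2\le G_*^t+\sum_{i\ne *}w_i^tg_i^t .$$

*Proof.* Let $z=(b_s^t-b^t)^2$. Convexity gives $z\le\sum_i\alpha_i^tg_i^t\le1$. Since $w_*^t\alpha_i^t\le w_i^t\le 1$,

$$w_*^t\,z\le g_*^t+\sum_{i\ne *}w_i^tg_i^t .$$

Since $1-e^{-v}\le v$,

$$(1-w_*^t)\,z\le\eta_tG_*^{t-1}\le G_*^{t-1}.$$

Add the two inequalities. ∎

Each term on the right involves a single expert, so its expectation can be bounded directly.

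**Theorem 6.** *Under the hypotheses of Theorem 3, with probability at least $1-\delta$ we have $|b_s^t-b^t|<\epsilon$ in all rounds $t>t^*$.*

*Proof.* We first unpack the constants. Since $T\Delta\ge1\ge\delta\epsilon^2$, the definition of $L$ gives

$$L\ge\log(2m)>1,\qquad Tm\Delta e^{-L}\le(1-1/c)\,\delta\epsilon^2. \tag{1}$$

Let $t>t^*$. Then $t\ge8L/\Delta\ge8L$, and $t\eta_t=2\sqrt{t\log m}\ge\sqrt2\,L/\Delta$. Hence

$$\eta_t\le1,\qquad \frac L\Delta\Big(1+\frac1{\eta_t}\Big)\le\frac t8+\frac t{\sqrt2}\le\frac{7t}8\le t-1. \tag{2}$$

For $g\in[0,1]$ and $\eta>0$ we have $e^{-\eta g}\le\frac1{1+\eta g}\le1-\frac{g}{1+1/\eta}$. The factors of $w_i^tg_i^t=g_i^t\prod_{u<t}e^{-\eta_tg_i^u}$ come from different rounds and are therefore independent. Thus

$$\mathbf E[w_i^tg_i^t]\le\gamma_i\Big(1-\frac{\gamma_i}{1+1/\eta_t}\Big)^{t-1}\le\gamma_ie^{-L\gamma_i/\Delta}, \tag{3}$$

where the last step uses (2). For $v\ge1$ we have $v\le e^{v-1}\le e^{L(v-1)}$, that is,

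$$ve^{-Lv}\le e^{-L}. \tag{4}$$

Taking $v=\gamma_i/\Delta$ shows that $\mathbf E[w_i^tg_i^t]\le\Delta e^{-L}$ for every $i\ne *$. Theorem 5 and (1) now give

$$
\begin{aligned}
\mathbf E\Big[\max_{t^*<t\le T}(b_s^t-b^t)^2\Big]
&\le\mathbf E[G_*^T]+\sum_{t^*<t\le T}\ \sum_{i\ne *}\mathbf E[w_i^tg_i^t]\\
&\le T\gamma_{min}+Tm\Delta e^{-L}\ \le\ \delta\epsilon^2 .
\end{aligned}
$$

By Markov's inequality, the maximum is at least $\epsilon^2$ with probability at most $\delta$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 3, $R_T^b\le Bt^*$ with probability at least $1-\delta$.*

*Proof.* On the event of Theorem 6, the rounds $t>t^*$ contribute zero by Theorem 1. There are at most $t^*$ other rounds, and each contributes at most $B$. ∎

Adding the bounds of Theorem 4 and Corollary 1 proves Theorem 3. ∎

The same argument gives two refinements under the hypotheses of Theorem 3.

**Dependence on the horizon.** For $t\ge4\log m$ we have $\eta_t\le1$, and for $i\neq *$ the middle expression in (3) is at most $h_t=\exp\big(-\Delta(t-1)\sqrt{(\log m)/t}\big)$. This sequence is summable, a fact also exploited in [11]. We may therefore replace $t^*$ in the regret bound by any $\tau\ge4\log m$ with $m\sum_{t>\tau}h_t\le(1-1/c)\delta\epsilon^2$. This condition on $\tau$ does not involve $T$.

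**Dependence on the rate.** The rate $\eta_t$ enters the proof only through the conditions $\eta_t\le1$ and $(L/\Delta)(1+1/\eta_t)\le t-1$ in (2). If the buy experts are weighted with $\eta_t=1$ instead, the term $Bt^*$ improves to $B(1+2L/\Delta)$.

## 7 Conclusion

The regret bound of Shah and Rajkumar follows from the standard Hedge bound, one deterministic inequality and one first-moment estimate. The simplification is possible because their hypothesis makes the best buy expert almost perfect. Their paper asks about more general advice on the buy cost, and our proof admits bias and arbitrary dependence between experts. Dependence across rounds is a natural next case.

## Appendix

### A Proof of Theorem 2

Write $b=b^t$ and $x=x^t$. Every buy day $d$ satisfies $OPT\le ALG\le b+\min\{x,d\}-1$. If $x\le b$, the loss is at most $(b-1)/x\le b$. If $x>b$, the loss is at most $(d-1)/b$. This is also at most $b$, because $d\le\lceil b'/\lambda\rceil$ gives $d-1<b'/\lambda<(b+1)(b-1)$. ∎

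### B Other Learning Rates

This part is not used above. The weight estimate in [14] requires only $\eta_t\ge\sqrt{2(\log m)/(t-1)}$. We check that Theorem 6, and hence Theorem 3, holds for every rate satisfying this for $t>t^*$. Here we follow [14] in assuming that, given the past, the errors of a round are centered and independent, and in expanding the variance of the estimate.

Fix $t>t^*$ and $i\ne *$. Put $\Delta_i=\gamma_i-\gamma_{min}$ and $\theta=2L/((t-1)\Delta)$. The definition of $t^*$ gives $\theta\le\min\{2\eta_t,\Delta/4\}$. Therefore

$$(\alpha_i^t)^2\le(\alpha_i^t)^{\theta/\eta_t}\le e^{\theta(G_*^{t-1}-G_i^{t-1})}.$$

Using $e^v\le1+v+v^2$ on $[-1,1]$ and independence over rounds, we obtain

$$\mathbf E[(\alpha_i^t)^2]\le(1-\theta\Delta_i+\theta^2)^{t-1}\le e^{-(t-1)\theta\Delta_i/2}=e^{-L\Delta_i/\Delta}.$$

Since $\gamma_i\le(\gamma_{min}+\Delta)\Delta_i/\Delta$, inequality (4) and the definition of $L$ give

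$$\mathbf E[(b_s^t-b^t)^2]=\sum_i\gamma_i\,\mathbf E[(\alpha_i^t)^2]\le\gamma_{min}+m(\gamma_{min}+\Delta)e^{-L}\le\frac{\delta\epsilon^2}{T}.$$

Sum over $t^*<t\le T$ and apply Markov's inequality. ∎
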